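# Tight Bandit Regret for Locally Controllable Dynamics at Every Adversary Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown, Papadimitriou and Roughgarden (2024) model repeated interaction with an adaptive agent as a control problem whose state can move, in each round, by a fraction $\rho$ of its distance to the boundary. They obtain regret $O(T^{3/4})$ under bandit feedback. We show that this exponent is optimal against adaptive adversaries, even with affine losses, known dynamics and fixed dimension, and we determine the worst-case regret up to universal constants. We then let the adversary see the state with a lag of $\tau$ rounds. On rounded state spaces with a flat piece of boundary, the minimax regret is, up to logarithmic factors,

$$\min\Big\{T,\ \frac{T^{3/4}}{\big(\rho\,(e^{\kappa\tau}-1)\big)^{1/4}}+\frac{T^{2/3}}{\rho^{1/3}}\Big\},\qquad \frac1\kappa=\frac1{\ln(1+\rho)}-\frac1{\ln(1-\rho)}.$$

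For fixed $\rho$, the exponent falls from $3/4$ to $2/3$ over a logarithmic range of lags. It stays at $2/3$ even for oblivious adversaries.

## 1 Introduction

A leader who interacts with an adaptive agent can usually change the agent's behavior only gradually. Brown, Papadimitriou and Roughgarden (2024), henceforth BPR, capture this with *weak local controllability*: from a state $y$ in a convex body $\mathcal Y$, the leader can reach any state within $\rho$ times the distance from $y$ to the boundary. For convex losses they prove regret $O(\sqrt T)$ with full feedback and $O(T^{3/4})$ with bandit feedback (their Theorem 5).

The second bound looks improvable. It comes from the algorithm of Flaxman, Kalai and McMahan (2005), and later methods achieve $\tilde O(\sqrt T)$ when movement is free. We determine how much improvement is possible. The answer depends on how recently the adversary has seen the state, which BPR leave unspecified, so we treat every lag.

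- **Adaptive adversaries.** The exponent $3/4$ cannot be improved. For dimension $n$ and inradius $r$, BPR's coefficient $n/(r\rho)$ can be replaced by its square root and by nothing smaller (Theorem 1).
- **Lagged adversaries.** Each extra round of lag saves roughly a factor $e^{\kappa/4}$, until the regret reaches $T^{2/3}$ (Theorems 2 and 3). For $\rho=1$ the rate is $2^{-\tau/4}T^{3/4}+T^{2/3}$.
- **Oblivious adversaries.** Regret $\tilde O(T^{2/3}\rho^{-1/3})$ is attainable on every body. This is optimal on every polytope of dimension at least two.

The intuition is as follows. A loss that grows with the distance from a flat face keeps the learner at some small depth $\epsilon$, where it moves slowly. The adversary adds a slope of size $\epsilon$ along the face, centered at the last state it saw, and switches the slope off when the learner retreats. Each observation then carries a signal of size $\rho\epsilon^2$, which is undetectable unless $T\rho^2\epsilon^4\gtrsim1$. With a lag, the learner can leave the face, travel sideways and return before the adversary reacts. The two terms in $1/\kappa$ come from the outward and return legs of this trip.

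### 1.1 Related Work

**Bandit convex optimization.** With free movement, regret $\tilde O(\mathrm{poly}(n)\sqrt T)$ is attainable (Bubeck and Eldan, 2016; Bubeck, Lee and Eldan, 2017). For linear losses against adaptive adversaries, see Lee et al. (2020). Lower bounds of order $T^{3/4}$ are known for methods restricted to biased gradient oracles (Hu et al., 2016), and for horizons polynomial in the dimension (Rajaraman and Han, 2026; He and Zhang, 2026). Ours applies to all algorithms, in fixed dimension, as $T\to\infty$.

**Movement costs and control.** The closest lower bounds we know have exponent $2/3$. They concern switching and movement costs (Cesa-Bianchi et al., 2013; Dekel et al., 2014; Koren et al., 2017) and losses with memory (Suggala et al., 2024). The last of these also uses losses adapted to an earlier decision. In our setting the losses have no memory and movement is not charged. We know of no earlier lower bound beyond $\sqrt T$ for BPR's bandit problem.

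**Techniques.** Theorem 1 uses the standard hypercube testing argument, as in Shamir (2013). Its upper bound is BPR's algorithm with different parameters. Our other lower bounds use the multi-scale random walk of Dekel et al. (2014). Our new algorithm obtains its estimator by a minimax argument in the style of Lattimore and György (2021), from a theorem of Bubeck and Eldan (2016). Treating exploration separately from play recalls Avner et al. (2012).

## 2 Model and Preliminaries

Let $\mathcal Y\subset\mathbb R^n$ be convex and compact, with $\mathcal B_r(0)\subseteq\mathcal Y\subseteq\mathcal B_1(0)$. Let $\pi(y)$ be the distance from $y$ to the boundary. It is concave and 1-Lipschitz, and $\pi\ge r\delta$ on $(1-\delta)\mathcal Y$.

Losses belong to the class $\mathcal F$ of convex 1-Lipschitz functions $\mathcal Y\to[-1,1]$. This is BPR's setting with $L=R=1$, together with the bound on loss values that their one-point estimator needs. Starting from $y_0=0$, the learner chooses $x_t$, moves to $y_t=D(x_t,y_{t-1})$ under known dynamics $D$, and observes only the value $f_t(y_t)$. Its regret is

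$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(y_t)-\min_{y\in\mathcal Y}\sum_{t=1}^T f_t(y).$$

We assume $T\ge2$ throughout.

### 2.1 Local Controllability and Lag

For $\rho\in(0,1]$, call a path *admissible* if $\|y_t-y_{t-1}\|\le\rho\,\pi(y_{t-1})$ for all $t$. Dynamics are $\rho$-locally controllable if every admissible step is realized by some action. The hardest such dynamics are

$$D_\rho(x,y)=y+\rho\,\pi(y)\,x,\qquad x\in\mathcal B_1(0),$$

an action-linear case of BPR's Example 1. An algorithm for $D_\rho$ runs on any $\rho$-locally controllable instance, using one call per round to BPR's oracle for inverting $D$.

**Definition 1 (Lag).** An adversary has lag $\tau\in\{1,2,\dots,\infty\}$ if $f_t$ is determined by a private random seed and the states $y_s$ with $s\le t-\tau$. We write $V_T(\mathcal Y,\rho,\tau)$ for the minimax expected regret under $D_\rho$ against such adversaries.

Lag 1 is the usual adaptive adversary, and lag $\infty$ is the oblivious one.

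### 2.2 Reach in $\tau$ Rounds

Define

$$\kappa(\rho)=\Big(\frac1{\ln(1+\rho)}-\frac1{\ln(1-\rho)}\Big)^{-1},\qquad \Gamma(\rho,\tau)=e^{\kappa(\rho)\tau}-1,$$

with $\kappa(1)=\ln2$. Note that $\rho/3\le\kappa(\rho)\le\ln(1+\rho)\le\rho$.

**Definition 2 (Aperture).** The body $\mathcal Y$ has aperture $a\in(0,1]$ if, for some $r_0>0$, every $y\in\mathcal Y$ has a point $y^\circ\in\mathcal Y$ with $\pi(y^\circ)\ge\max\{r_0,\ a\|y^\circ-y\|\}$.

Every body has aperture $r$, by taking $y^\circ=0$. A *rounded* body, meaning a union of balls of a common positive radius, has aperture 1.

**Lemma 1.** *Let $\tau<\infty$.*

*(a) If $h\ge\pi$ is 1-Lipschitz, every admissible path satisfies*
$$\|y_t-y_{t-\tau}\|\le 8\,\Gamma(\rho,\tau)\max\{h(y_t),h(y_{t-\tau})\}.$$

*(b) If $\mathcal Y$ has aperture $a$, there is $A=A(r_0)\ge1$ such that, with $\nu=A/\Gamma(a\rho,\tau)$, any two points of $\mathcal Y$ are joined by a path $v_0,\dots,v_\tau$ in $\mathcal Y$ with*
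$$\|v_j-v_{j-1}\|\le\rho\,(\pi(v_{j-1})+\nu).$$

We prove Lemma 1 in Appendix A.

## 3 Minimax Regret under Bandit Feedback

### 3.1 Adaptive Adversaries

**Theorem 1.** *For $n\ge3$, $r\le1/4$ and $\rho\in(0,1]$,*

$$\sup_{\mathcal Y}V_T(\mathcal Y,\rho,1)=\Theta\Big(\min\Big\{T,\ \sqrt{\tfrac{n}{r\rho}}\;T^{3/4}\Big\}\Big),$$

*where $\mathcal Y$ ranges over convex bodies with $\mathcal B_r(0)\subseteq\mathcal Y\subseteq\mathcal B_1(0)$. The constants are universal, and the lower bound uses only affine losses.*

The proof is in Appendix B.

### 3.2 Lower Bounds for Every Lag

Let

$$\Phi_T(\rho,\Gamma)=\min\big\{T,\ T^{3/4}(\rho\Gamma)^{-1/4}+T^{2/3}\rho^{-1/3}\big\}.$$

In the remaining results, constants and the meaning of "large $T$" may depend on $\mathcal Y$ and its aperture, but never on $\rho$ or $\tau$.

**Theorem 2.** *If the boundary of $\mathcal Y$ contains a line segment, then for large $T$ and all $\rho,\tau$,*

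$$V_T(\mathcal Y,\rho,\tau)\ge c\,\Phi_T\big(\rho,\Gamma(\rho,\tau)\big)/\log^2T.$$

Curving the boundary does not restore $\sqrt T$ regret against an adaptive adversary.

**Proposition 1.** *For every $\mathcal Y$ of dimension $n\ge2$, large $T$ and all $\rho$,*
$$V_T(\mathcal Y,\rho,1)\ge c\min\{T,(T/\rho)^{2/3}\}/\log T.$$

Both results are proved in Appendix C.

### 3.3 A Matching Algorithm

The one-point estimator has a bias proportional to its exploration radius, which is too costly for the long trips that a lag allows. We use the following estimator instead. Write $\mathbf 1_u$ for the point mass at $u$.

**Lemma 2.** *There is $\Lambda=O(n^{10.5}\log^3(nT))$ with the following property. Let $q$ be a distribution with mean $z$ on a finite set $U\subset\mathrm{int}\,\mathcal Y$. Then there are a random pair $(X,\omega)\in\mathcal Y\times[-2,2]^U$ and a vector $m\in[0,4]^U$ such that, for all $f\in\mathcal F$ and $u\in U$,*

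$$f(z)-f(u)\le\Lambda\,\mathbb E\big\langle q-\mathbf 1_u,\ f(X)\omega-m\big\rangle+1/T.$$

The algorithm keeps a slowly moving *center* $z_t$ and a *scout* $v_t$, and plays a convex combination of the two. It launches the scout using independent coin flips, even when a trip is under way. Consequently, nothing the adversary has seen tells it whether the current round is a probe.

> **Algorithm 1: ScoutBCO.** Parameters: $\delta,\sigma,p,\eta$, a finite set $U\subset(1-\delta)\mathcal Y$, and a prior $q_1$ on $U$ with mean 0.
>
> Set $q_t=q_1$ for $t\le0$, and $v_0=0$. Let $\bar q_t$ be the average of $q_{t-2\tau+2},\dots,q_{t-\tau+1}$, and let $z_t$ be its mean. Both are known after round $t-\tau$. In round $t$:
>
> 1. With probability $p$, *launch*. Draw $(X,\omega)$ and take $m$ from Lemma 2 for $\bar q_{t+\tau-1}$. Replace the scout's current path by the $\tau$-step path of Lemma 1(b) from $v_{t-1}$ to $X$.
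> 2. Let $v_t$ be the next point on the scout's path, or $z_t$ if it has no path left.
> 3. Move to $y_t=\sigma v_t+(1-\sigma)z_t$ and observe $f_t(y_t)$.
> 4. Call $t$ a *probe* if the latest launch was in round $t-\tau+1$. Set $\hat f_t=f_t(y_t)\omega-m$ in a probe, and $\hat f_t=0$ otherwise.
> 5. Set $q_{t+1}(u)\propto q_t(u)e^{-\eta\hat f_t(u)}$. After a probe, give the scout the $\tau$-step path of Lemma 1(b) from $v_t$ to $z_{t+\tau}$.

**Theorem 3.** *If $\mathcal Y$ has aperture $a$, then for all $\rho,\tau,T$,*

$$V_T(\mathcal Y,\rho,\tau)\le C\,\Phi_T\big(\rho,\Gamma(a\rho,\tau)\big)\log^5T.$$

Appendix D proves Lemma 2, sets the parameters and proves Theorem 3. Since $\kappa(r\rho)$ and $\kappa(\rho)$ are both of order $\rho$, Theorems 2 and 3 give the following.

**Corollary 1.** *Suppose the boundary of $\mathcal Y$ contains a segment. Then*
$$V_T(\mathcal Y,\rho,\tau)=\tilde\Theta\big(\Phi_T(\rho,\Gamma(\rho,\tau))\big)$$
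*for $\tau\le1/\rho$ and for $\tau\ge C\log(T)/\rho$. If $\mathcal Y$ is also rounded, as a planar stadium is, this holds for every $\tau$.*

On such a rounded body, with $\rho$ fixed and $\tau=\lceil\theta\ln T\rceil$, the regret exponent is therefore exactly

$$\max\Big\{\frac23,\ \frac{3-\theta\kappa(\rho)}4\Big\}.$$

For bodies with corners, we locate the transition only up to a constant factor in $\tau$. For strictly convex bodies we do not determine the exponent. We make no claim that ScoutBCO is computationally efficient.

## 4 Application to Performative Prediction

The hard dynamics occur in BPR's model of online performative prediction (their Section 4.1). Take classifiers $x\in\mathcal Y$, update speed 1, no distributional noise, and losses that depend only on the data point. Let the update map send $(x,y)$ to the projection of $x$ onto $\mathcal B_{\rho\pi(y)}(y)$, so that the population moves toward the classifier at limited speed.

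BPR's assumptions on the update map hold, with the identity as the stable map and $(y,y^*)\mapsto y^*$ as the inverse action map. The realizable paths are exactly the admissible ones. All our lower bounds therefore apply to this problem under bandit feedback.

## References

- O. Avner, S. Mannor, O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. ICML 2012.
- W. Brown, C. Papadimitriou, T. Roughgarden. Online Stackelberg optimization via nonlinear control. arXiv:2406.18805, 2024.
- S. Bubeck, R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. COLT 2016. arXiv:1507.06580.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC 2017.
- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS 2013.
- O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC 2014. arXiv:1310.2997.
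- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA 2005.
- L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- X. Hu, Prashanth L. A., A. György, C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. AISTATS 2016.
- T. Koren, R. Livni, Y. Mansour. Multi-armed bandits with metric movement costs. NeurIPS 2017.
- T. Lattimore, A. György. Mirror descent and the information ratio. COLT 2021.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS 2020.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT 2013.
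- A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. COLT 2024.

## A Omitted Proofs for Section 2

**Proof of Lemma 1(a).** Index the path by $j=0,\dots,\tau$. Put $h_j=h(y_j)$, $M=\max\{h_0,h_\tau\}$, $\alpha=\ln(1+\rho)$ and $\beta=-\ln(1-\rho)\ge\alpha$. Since $|h_{j+1}-h_j|\le\rho h_j$, for $j<\tau$ we have

$$h_j\le M\min\{e^{\alpha j},e^{\beta(\tau-j)}\}\le Me^{\kappa\tau}e^{-\alpha|j-j^*|},\qquad j^*=\kappa\tau/\alpha.$$

Also $\sum_{j<\tau}e^{-\alpha|j-j^*|}\le\min\{\tau,4/\rho\}$. The length of the path is thus at most

$$\rho\sum_{j<\tau}h_j\le Me^{\kappa\tau}\min\{\rho\tau,4\}\le 8Me^{\kappa\tau}(1-e^{-\kappa\tau}).\qquad\blacksquare$$

**Proof of Lemma 1(b).** Let $\kappa=\kappa(a\rho)$, $C_1=3+2/r_0$ and $A=2e^{C_1+1}$. If $\kappa\tau\le C_1+1$, then $\Gamma(a\rho,\tau)\le e^{C_1+1}\rho\tau$. Hence $\rho\nu\tau\ge2$, and a straight path suffices.

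Otherwise, go from $y$ to $w$ along the segments $y\to y^\circ\to w^\circ\to w$, shortening the last step on each.

- On the first segment, at distance $d$ from $y$, concavity gives $\pi\ge ad$. A step of length $\rho(ad+\nu)$ is allowed, and it multiplies $ad+\nu$ by $1+a\rho$.
- On the second segment, steps of length $\rho r_0$ are allowed.
- On the third segment, at distance $d$ from $w$, a step of length $\rho(ad+\nu)$ multiplies $ad+\nu$ by $1-a\rho$.

On the first and third segments, $ad+\nu\in[\nu,1+\nu]$. The number of steps is therefore at most

$$\frac{\ln(1+1/\nu)}\kappa+3+\frac2{\rho r_0}\le\frac{\ln(1+1/\nu)+C_1}{\kappa}.$$

Both $1$ and $1/\nu$ are at most $e^{\kappa\tau-C_1}/2$, so this is at most $\tau$. Pad the path by standing still. $\blacksquare$

## B Adaptive Adversaries: Proof of Theorem 1

### B.1 Upper Bound

Let $\delta=\sqrt{n/(r\rho)}\,T^{-1/4}$. Regret never exceeds $2T$, so assume $\delta<1$. Set $s=r\rho\delta/4$ and $\eta=s/(4n\sqrt T)$. Note that $s=n/(4\delta\sqrt T)\ge1/(4\sqrt T)$. With $z_1=0$ and $u_t$ uniform on the unit sphere, use

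$$y_t=z_t+su_t,\qquad g_t=\tfrac ns f_t(y_t)u_t,\qquad z_{t+1}=\Pi_{(1-\delta)\mathcal Y}(z_t-\eta g_t).$$

The first step has length $s\le\rho r$. Later steps have length at most $2s+\eta n/s\le3s$, while $\rho\pi(y_t)\ge\rho(r\delta-s)\ge3s$. So the path is admissible.

Let $\bar f_t(z)$ be the average of $f_t$ over $\mathcal B_s(z)$. Given the past and $f_t$, the mean of $g_t$ is $\nabla\bar f_t(z_t)$ (Flaxman et al., 2005). Thus the vectors $d_t=\nabla\bar f_t(z_t)-g_t$ are martingale differences with $\mathbb E\|d_t\|^2\le n^2/s^2$. The gradient descent inequality gives, simultaneously for all $u\in(1-\delta)\mathcal Y$,

$$\sum_t\big(\bar f_t(z_t)-\bar f_t(u)\big)\le\frac1{2\eta}+\frac{\eta Tn^2}{2s^2}+\sum_t\langle d_t,z_t\rangle+\Big\|\sum_td_t\Big\|.$$

The right side has expectation $O(n\sqrt T/s)=O(\delta T)$. Smoothing, perturbing and shrinking add at most $(3s+\delta)T\le 2\delta T$. $\blacksquare$

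### B.2 Lower Bound

**The body.** Let $d=n-2$, and write $y=(y^{(1)},y^{(2)},\bar y)$ with $\bar y\in\mathbb R^d$. Take

$$\mathcal Y=\mathrm{conv}\Big(\mathcal B_r(0)\cup\{(\tfrac12,0,\bar y):\|\bar y\|\le\tfrac12\}\Big),\qquad h(y)=\tfrac12-y^{(1)}\in[0,\tfrac34].$$

A convex combination with weight $\lambda$ on $\mathcal B_r(0)$ has $h\ge\lambda/4$ and $|y^{(2)}|\le\lambda r$. Hence $|y^{(2)}|\le4rh(y)$ on $\mathcal Y$. Moving along the second axis then shows that $\pi(y)\le4rh(y)$. Write $h_t=h(y_t)$.

**The adversary.** Fix $\epsilon\le1/4$. Draw $\xi$ uniformly from $\{\pm1\}^d$ and put $\theta=\epsilon\xi/\sqrt d$. Draw independent $\zeta_t$ uniformly from $[-1,1]$. Define

$$G_t=\mathbb 1\{h_{t-1}\le\epsilon\},\qquad S_t(y)=G_t\langle\theta,\bar y-\bar y_{t-1}\rangle,$$

$$f_t(y)=\tfrac12\big(h(y)+\zeta_t+(1-\zeta_t^2)S_t(y)\big).$$

Since $|S_t|\le1/4$, these are affine members of $\mathcal F$.

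**Information.** For $|s|\le1/4$, the map $\zeta\mapsto\zeta+(1-\zeta^2)s$ is an increasing bijection of $[-1,1]$. It sends the uniform law to the density

$$p_s(o)=\tfrac12(1-4so+4s^2)^{-1/2}.$$

We have $p_s\ge1/3$ and $|\partial_sp_s|\le12$. Therefore $\mathrm{KL}(p_s\|p_{s'})\le\chi^2(p_s\|p_{s'})\le C(s-s')^2$.

Let $\mathcal H$ consist of the learner's seed and all its observations, and let $P_\xi$ be its law given $\xi$. Given the past, $2f_t(y_t)-h_t$ has density $p_{S_t(y_t)}$. When $G_t=1$, admissibility gives $\|y_t-y_{t-1}\|\le4r\rho\epsilon$. Writing $\xi^i$ for $\xi$ with coordinate $i$ flipped, the chain rule yields

$$\sum_{i=1}^d\mathrm{KL}(P_\xi\|P_{\xi^i})\le C\,\frac{4\epsilon^2}d\,(4r\rho\epsilon)^2\,T.$$

Define $\beta\ge0$ by $\beta^2=\frac1d\sum_i\mathbb E\big|\mathbb E[\xi_i\mid\mathcal H]\big|$. The $i$-th summand is the total variation distance between the laws of $\mathcal H$ given $\xi_i=1$ and given $\xi_i=-1$. It is at most $\mathbb E_\xi\mathrm{TV}(P_\xi,P_{\xi^i})$. By Pinsker's and Jensen's inequalities,

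$$\beta^4=O(r^2\rho^2\epsilon^4T/d^2).$$

Choose $\epsilon=c\min\{1,\sqrt{d/(r\rho)}\,T^{-1/4}\}$ with $c$ small enough that $\beta\le1/4$.

**Regret.** Compare with the state $(\frac12,0,-\xi/(2\sqrt d))$. The variable $\zeta_t$ is independent of $(\xi,y_{t-1},y_t)$, and $\mathbb E[1-\zeta_t^2]=2/3$. Hence

$$2\,\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_t\Big(h_t+\frac\epsilon3G_t+\frac23G_t\langle\theta,\bar y_t\rangle\Big).$$

We always have $h_{t-1}+\epsilon G_t/3\ge\epsilon/3$. The vector $G_t\bar y_t$ is determined by $\mathcal H$ and has norm at most $1/2$, so

$$\mathbb E\,G_t\langle\theta,\bar y_t\rangle\ge-\tfrac12\mathbb E\big\|\mathbb E[\theta\mid\mathcal H]\big\|\ge-\epsilon\beta/2.$$

Thus $2\,\mathbb E\,\mathrm{Reg}_T\ge\epsilon(T-1-\beta T)/3\ge\epsilon T/12$. Since $d\ge n/3$, the theorem follows. $\blacksquare$

## C Lower Bounds for Every Lag

Throughout this appendix, $h$ is the distance to a supporting hyperplane of $\mathcal Y$. It is affine and 1-Lipschitz on $\mathcal Y$, with $\pi\le h\le2$. Write

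$$h_t=h(y_t),\qquad H=\sum_{t=1}^Th_t,\qquad \ell=\lfloor\log_2T\rfloor+1.$$

### C.1 A Testing Lemma

**Lemma 3.** *Fix $c_0,C_0>0$, and let $\epsilon,\gamma>0$. For $\xi=\pm1$, let $u^\xi\in\mathcal Y$, and let $g_t^\xi:\mathcal Y\to[-C_0,C_0]$ be convex $C_0$-Lipschitz functions determined by the states up to round $t-\tau$. Put*

$$R^\xi=\sum_t\big(g_t^\xi(y_t)-g_t^\xi(u^\xi)\big),\qquad \psi_t=g_t^+(y_t)-g_t^-(y_t),\qquad\psi_0=0.$$

*Suppose that every admissible path satisfies:*

1. $R^++R^-\ge c_0\epsilon T$;
2. $R^\xi\ge H-C_0\epsilon T$ *for both signs;*
3. $\max_t|\psi_t|\cdot\sum_t|\psi_t-\psi_{t-1}|\le\gamma\,(1+H/(\epsilon T))$.

*There is $c'=c'(c_0,C_0)>0$ such that $\gamma\le c'/\ell^3$ implies $V_T(\mathcal Y,\rho,\tau)\ge c'\epsilon T-4/T$.*

**Proof.** Let $t'$ be $t$ with its lowest nonzero binary digit cleared. Set $W_0=0$ and $W_t=W_{t'}+\zeta_t$, where the $\zeta_t$ are independent $N(0,\varsigma^2)$ variables and $\varsigma=1/(3\ell)$. By Lemma 2 of Dekel et al. (2014), each $W_t$ is a sum of at most $\ell$ increments, and each round lies in at most $\ell$ of the intervals $(t',t]$.

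Adversary $\xi$ plays $f_t=(g_t^\xi+W_t)/(C_0+1)$, with $W_t$ clipped to $[-1,1]$. The regret against it is at least $R^\xi/(C_0+1)$. Clipping occurs with probability at most $2Te^{-9\ell/2}\le T^{-2}$. At a cost of $4/T$ we may therefore analyze the unclipped game, letting the learner stand still after any out-of-range observation.

Let $P^\xi$ be the law of the learner's seed and observations. If $\mathbb E^+H\ge(C_0+1)\epsilon T$, condition 2 gives $\mathbb E^+R^+\ge\epsilon T$ and we are done. Assume otherwise.

Given the past, the rescaled observation $o_t=g_t^\xi(y_t)+W_t$ is Gaussian with variance $\varsigma^2$. Its mean is $g_t^\xi(y_t)+o_{t'}-g_{t'}^\xi(y_{t'})$, where terms with index 0 vanish. The chain rule and condition 3 give

$$\begin{aligned}\mathrm{KL}(P^+\|P^-)&=\frac1{2\varsigma^2}\,\mathbb E^+\sum_t(\psi_t-\psi_{t'})^2\\&\le\frac\ell{\varsigma^2}\,\mathbb E^+\Big[\max_t|\psi_t|\sum_t|\psi_t-\psi_{t-1}|\Big]\le9\ell^3\gamma(C_0+2).\end{aligned}$$

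Let $d=\mathrm{TV}(P^+,P^-)$, and couple the two games so that their paths agree with probability at least $1-d$. Conditions 1 and 2 give

$$\mathbb E^+R^++\mathbb E^-R^-\ge\big((1-d)c_0-2dC_0\big)\epsilon T.$$

By Pinsker's inequality, this is at least $c_0\epsilon T/2$ when $c'$ is small. $\blacksquare$

In each application below, $\epsilon T=\Omega(T^{2/3}/\ell^2)$, so the term $4/T$ is negligible for large $T$.

### C.2 Proof of Theorem 2

Let $[b-wv,b+wv]$ be a boundary segment, with $\|v\|=1$ and $0<w\le1$. Define $h$ using a supporting hyperplane at $b$, so that $h$ vanishes on the segment. Take $u^\xi=b-\xi wv$.

**The $T^{2/3}$ term.** Use the oblivious losses

$$g_t^\xi(y)=h(y)+\xi\epsilon\langle v,y-b\rangle.$$

Then $R^++R^-=2H+2w\epsilon T$ and $R^\xi\ge H-2\epsilon T$. Moreover $|\psi_t|\le4\epsilon$ and $\sum_t|\psi_t-\psi_{t-1}|\le4\epsilon+2\epsilon\rho H$. So condition 3 holds with $\gamma=O(\epsilon^2+\epsilon^3\rho T)$, and Lemma 3 applies with

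$$\epsilon=c\,\ell^{-2}\min\{1,(\rho T)^{-1/3}\}.$$

**The $T^{3/4}$ term.** Let $\Gamma=\Gamma(\rho,\tau)$. We may assume $\Gamma\le(\rho T)^{1/3}$, since otherwise the previous term dominates. Then

$$\rho\tau\le3\ln\big(1+(\rho T)^{1/3}\big)=O(\ell).$$

If $\tau>T/2$, this forces $\rho T=O(1)$, and the previous bound is already of order $T/\ell^2$. So assume $\tau\le T/2$.

Put $\lambda=w/4$. Let $g_t^\xi=2h$ for $t\le\tau$, and for $t>\tau$ let

$$g_t^\xi(y)=2h(y)+\epsilon\exp\Big(-\frac{h(y)+h_{t-\tau}}\epsilon+\xi\lambda\langle v,y-y_{t-\tau}\rangle\Big).$$

The exponent is affine in $y$ and at most $1/2$. For $\epsilon\le1$, these functions are therefore convex, bounded by 6 and 6-Lipschitz. They also satisfy $R^\xi\ge2H-2\epsilon T$, which gives condition 2. Their dependence on $\xi$ is negligible unless both $y$ and $y_{t-\tau}$ are near the hyperplane.

*Condition 1.* For $t>\tau$, put $\Delta_t=\langle v,y_t-y_{t-\tau}\rangle$ and $G_t=e^{-h_{t-\tau}/\epsilon}$. Define $k\in(0,1)$ by $1-k=e^{-w^2/8}$. Then

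$$e^{-\lambda w}\cosh(2\lambda)\le e^{-\lambda w+2\lambda^2}=1-k.$$

Using $e^{-x}\ge1-x$ twice, round $t$ contributes to $(R^++R^-)/2$ the amount

$$\begin{aligned}&2h_t+\epsilon G_t\Big(e^{-h_t/\epsilon}\cosh(\lambda\Delta_t)-e^{-\lambda w}\cosh\big(\lambda\langle v,b-y_{t-\tau}\rangle\big)\Big)\\&\qquad\ge h_t+k\epsilon G_t\ \ge\ h_t+k\epsilon-kh_{t-\tau}.\end{aligned}$$

Rounds $t\le\tau$ contribute $2h_t$. Summing gives $R^++R^-\ge2k\epsilon(T-\tau)\ge k\epsilon T$.

*Condition 3.* For $t>\tau$,

$$\psi_t=2\epsilon\,e^{-h_t/\epsilon}\,e^{-h_{t-\tau}/\epsilon}\sinh(\lambda\Delta_t).$$

Lemma 1(a) and the inequality $xe^{-x/\epsilon}\le\epsilon$ give $|\psi_t|=O(\epsilon\min\{1,\epsilon\Gamma\})$.

Next, $|e^{-h_t/\epsilon}-e^{-h_{t-1}/\epsilon}|\le2\rho$ for every $t$. This is trivial for $\rho\ge1/2$. For $\rho<1/2$, the left side is at most $\rho(h_{t-1}/\epsilon)e^{-h_{t-1}/(2\epsilon)}\le\rho$. Hence, for $t\ge\tau+2$,

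$$|\psi_t-\psi_{t-1}|=O\big(\epsilon\rho|\Delta_t|+\epsilon|\Delta_t-\Delta_{t-1}|\big).$$

Admissibility gives $\sum_t|\Delta_t|\le\tau\rho H$ and $\sum_t|\Delta_t-\Delta_{t-1}|\le2\rho H$. Including the jump at $t=\tau+1$ and using $\rho\tau=O(\ell)$, we get

$$\sum_t|\psi_t-\psi_{t-1}|=O(\epsilon+\epsilon\ell\rho H).$$

Thus $\gamma=O(\epsilon^2+\ell\epsilon^4\rho\Gamma T)$, and Lemma 3 applies with $\epsilon=c\,\ell^{-2}\min\{1,(\rho\Gamma T)^{-1/4}\}$. Taking the larger of the two bounds proves the theorem. $\blacksquare$

### C.3 Proof of Proposition 1

Let $b$ be a boundary point nearest the origin. Define $h$ using its supporting hyperplane, which is tangent to $\mathcal B_{\|b\|}(0)\subseteq\mathcal Y$. Let $v$ be a unit vector parallel to this hyperplane.

For $\epsilon\le r$, the cap $K=\{y\in\mathcal Y:h(y)\le\epsilon\}$ has width $w\ge2\sqrt{r\epsilon}$ in direction $v$. Let $u^\xi$ minimize $\xi\langle v,\cdot\rangle$ over $K$, and set

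$$G_t=\mathbb 1\{h_{t-1}\le3\epsilon\},\qquad g_t^\xi(y)=h(y)+\xi\,\frac{6\epsilon}w\,G_t\langle v,y-y_{t-1}\rangle.$$

These functions are uniformly bounded and 4-Lipschitz. Since $2h_{t-1}+6\epsilon G_t\ge6\epsilon$,

$$R^++R^-\ge\sum_t(2h_t-2\epsilon+6\epsilon G_t)\ge6\epsilon(T-1)-2\epsilon T\ge\epsilon T.$$

If $G_t=1$, then $h_t\le6\epsilon$, so $b+(y_t-b)/6\in K$ and $|\langle v,y_t-u^\xi\rangle|\le7w$. This gives $R^\xi\ge H-43\epsilon T$.

Finally, $|\psi_t|\le36\rho\epsilon^2/w=O(\rho\epsilon^{3/2})$, so $\gamma=O(T\rho^2\epsilon^3)$. Apply Lemma 3 with $\epsilon=c\,\ell^{-1}\min\{1,(\rho^2T)^{-1/3}\}$. $\blacksquare$

## D Analysis for ScoutBCO

### D.1 Proof of Lemma 2

We use the following result.

**Theorem (Bubeck and Eldan, 2016, Theorem 1).** *Let $\mathcal K\subset\mathbb R^n$ be a convex body of diameter at most 1, let $\phi:\mathcal K\to[0,\infty)$ be convex and 1-Lipschitz, and let $\varepsilon>0$. There is a probability measure $\mu$ on $\mathcal K$ such that every convex 1-Lipschitz $g$ with $\min g<-\varepsilon$ satisfies*

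$$\mu\Big(|\phi-g|>\frac{c\max\{\varepsilon,\phi\}}{n^{7.5}\log(1+n/\varepsilon)}\Big)>\frac c{n^3\log(1+n/\varepsilon)},$$

*where $c>0$ is universal.*

**Step 1: one informative point.** Fix a family $(f_u)\in\mathcal F^U$, and let $\bar f=\sum_uq_uf_u$. We claim that some $x\in\mathcal Y$ satisfies

$$\sum_uq_u\big(f_u(z)-f_u(u)\big)\le\frac1T+\Lambda\sum_uq_u|f_u(x)-\bar f(x)|.\tag{1}$$

Let $l$ be an affine function supporting $\bar f$ at the interior point $z$. Then $\phi=\bar f-l\ge0$ and $g_u=f_u-l$ are convex and 2-Lipschitz. Because $z$ is the mean of $q$, the left side of (1) equals $-\sum_uq_ug_u(u)$. Also $-g_u(u)\le\bar f(u)-f_u(u)\le2$.

Rescale the domain by $1/2$ and the values by $1/4$, and apply the theorem at each of the $J=O(\log T)$ scales $\varepsilon_j=2^j/T<2$, $j\ge0$. We obtain measures $\mu_j$ on $\mathcal Y$ and $\Lambda_0=O(n^{10.5}\log^2(nT))$, with $\Lambda_0\ge1$, such that

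$$g_u(u)<-\varepsilon_j\quad\Longrightarrow\quad\int|\bar f-f_u|\,d\mu_j\ge\varepsilon_j/\Lambda_0.$$

If $-g_u(u)>1/T$, then $-g_u(u)\in(\varepsilon_j,2\varepsilon_j]$ for some $j$. So for every $u$,

$$-g_u(u)\le\frac1T+2\Lambda_0\sum_j\int|\bar f-f_u|\,d\mu_j.$$

Averaging over $u\sim q$ and choosing the best $x$ gives (1) with $\Lambda=2J\Lambda_0$.

**Step 2: minimax.** Let $\Omega=\{\omega\in[-2,2]^U:\langle q,\omega\rangle=0\}$. Given the family and the point $x$ from (1), put $s_u=\mathrm{sign}(f_u(x)-\bar f(x))$ and $\omega_u=\langle q,s\rangle-s_u$. Then $\omega\in\Omega$, and (1) becomes

$$\sum_uq_u\big(f_u(z)-f_u(u)+\Lambda f_u(x)\omega_u\big)\le1/T.\tag{2}$$

The left side is jointly continuous, and affine in the family. The set $\mathcal F^U$ is convex, and compact by Arzelà–Ascoli. The set $\mathcal Y\times\Omega$ is compact. By Sion's minimax theorem, a single random pair $(X,\omega)$ satisfies (2) in expectation for every family. The valid laws form a compact set with closed graph in $q$, so one can be chosen measurably in $q$.

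Define

$$\Lambda m_u=\max_{f\in\mathcal F}\big(f(z)-f(u)+\Lambda\,\mathbb E[f(X)\omega_u]\big).$$

Then $0\le m_u\le4$. Applying (2) to the family of maximizers gives $\Lambda\langle q,m\rangle\le1/T$. Hence, for all $f$ and $u$,

$$\begin{aligned}\Lambda\,\mathbb E\langle q-\mathbf 1_u,f(X)\omega-m\rangle&=\Lambda m_u-\Lambda\,\mathbb E[f(X)\omega_u]-\Lambda\langle q,m\rangle\\&\ge f(z)-f(u)-1/T.\qquad\blacksquare\end{aligned}$$

### D.2 Proof of Theorem 3

**Reduction.** Assume $\rho T\ge1$, since otherwise the claim is trivial. Write $\kappa=\kappa(a\rho)$ and $\Gamma_j=e^{\kappa j}-1$. Note that $\Gamma_1\le1$ and $\Gamma_{j+1}\le3\Gamma_j$.

An adversary with lag $\tau$ also has every smaller lag. So we may replace $\tau$ by the largest $j\le\tau$ with $\Gamma_j\le(\rho T)^{1/3}$. If this lowers $\tau$, then $\Gamma_j\ge(\rho T)^{1/3}/3$. It therefore suffices to prove expected regret $O(\delta T\log^5T)$, where

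$$\Gamma=\Gamma_\tau\le(\rho T)^{1/3},\qquad\delta=(\rho\Gamma T)^{-1/4}\ge(\rho T)^{-1/3}.$$

We may assume $\delta\le1/2$.

**Parameters.** With $A$ from Lemma 1(b) and a small constant $c_1\le1$, set

$$\nu=\frac A\Gamma,\qquad\sigma=\frac{r\delta}{4\nu},\qquad p=\frac1{\tau(1+\Gamma)},\qquad\eta=c_1\delta^2\Gamma.$$

Since $(\delta\Gamma)^4=\Gamma^3/(\rho T)\le1$, we have $\sigma\le1/4$, $\eta\le1$ and

$$\delta\Gamma\le\min\{1,\Gamma\}\le2\rho\tau.\tag{3}$$

Also $\eta^2pT=c_1^2(1-e^{-\kappa\tau})/(\rho\tau)$. As $a\rho/3\le\kappa\le\rho$ and $\kappa\tau=O(\log T)$, this gives

$$\Omega(1/\log T)\le\eta^2pT\le1.\tag{4}$$

Take a $\delta$-net of $(1-\delta)\mathcal Y$ with at most $(3/\delta)^n$ points, and let $\bar u$ be their average. Spread prior mass $r/(2+r)$ uniformly on the net, and put the rest on $-r\bar u/2\in(1-\delta)\mathcal Y$. This defines $U$ and a prior $q_1$ with mean 0 and $\ln(1/q_1(u))=O(\log T)$.

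**Admissibility.** Probes are at least $\tau$ rounds apart. Each changes $q_t$ by $O(\eta)$ in $\ell_1$ norm, because $\|\hat f_t\|_\infty\le6$. Therefore

$$\|\bar q_t-q_t\|_1=O(\eta),\qquad\|z_t-z_{t-1}\|=O(\eta/\tau).$$

By (3), a small enough $c_1$ gives $\|z_t-z_{t-1}\|\le\rho r\delta/4\le\rho\nu$. So the scout obeys the step bound of Lemma 1(b) even while it follows the center. By concavity of $\pi$,

$$\begin{aligned}\|y_t-y_{t-1}\|&\le\sigma\rho\big(\pi(v_{t-1})+\nu\big)+\rho r\delta/4\\&=\rho\big(\sigma\pi(v_{t-1})+r\delta/2\big)\le\rho\,\pi(y_{t-1}).\end{aligned}$$

**Regret of the center.** Let $\mathcal G_s$ be generated by the adversary's seed and the learner's random choices through round $s$. Write $\mathbb E_s$ for conditional expectation given $\mathcal G_s$. Put

$$Z_t(u)=\langle\bar q_t-\mathbf 1_u,\hat f_t\rangle,$$

with $Z_t=0$ for $t>T$. Note that $Z_t=0$ for $t<\tau$ as well.

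For $\tau\le t\le T$, the objects $f_t$, $\bar q_t$ and $z_t$ are $\mathcal G_{t-\tau}$-measurable. Given $\mathcal G_{t-\tau}$, round $t$ is a probe with probability exactly $p'=p(1-p)^{\tau-1}\ge p/e$. In that case $(X,\omega)$ has the law from Lemma 2 for $\bar q_t$, and the learner observes $\tilde f_t(X)$, where

$$\tilde f_t(x)=f_t\big(\sigma x+(1-\sigma)z_t\big).$$

This function belongs to $\mathcal F$. Convexity and Lemma 2 give

$$\sigma\big(f_t(z_t)-f_t(u)\big)\le\tilde f_t(z_t)-\tilde f_t(u)\le\frac\Lambda{p'}\,\mathbb E_{t-\tau}Z_t(u)+\frac1T.\tag{5}$$

Let $N$ be the number of probes, so that $\mathbb EN\le pT$. The standard bound for exponential weights, together with $\|\bar q_t-q_t\|_1=O(\eta)$, gives

$$\max_u\sum_tZ_t(u)=O(\eta^{-1}\log T+\eta N).\tag{6}$$

To pass from (6) to conditional expectations, fix $u$ and define

$$Y_s=\sum_{t=s}^{s+\tau-1}Z_t(u),\qquad M_s(u)=\mathbb E_{s-1}Y_s-\mathbb E_sY_s.$$

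Telescoping gives $\sum_{t\ge\tau}\big(\mathbb E_{t-\tau}Z_t(u)-Z_t(u)\big)=\sum_{s=1}^TM_s(u)$.

A window of $\tau$ rounds contains at most one probe, so $|Y_s|\le12$. Given $\mathcal G_{s-1}$, the variable $\mathbb E_sY_s$ takes a single value on the event that round $s$ has no launch. That event has probability $1-p$. Thus $M_s(u)$ is a martingale difference bounded by 24, with conditional variance at most $24^2p$.

Since $\eta\le1$, it follows that $\mathbb E\exp\big(\eta\sum_sM_s(u)\big)\le\exp\big(O(\eta^2pT)\big)$. Summing over $u$ and applying Jensen's inequality,

$$\mathbb E\max_u\sum_sM_s(u)=O(\eta^{-1}\log T+\eta pT).\tag{7}$$

**Total regret.** We have $v_t\ne z_t$ only if a launch occurred in the last $2\tau$ rounds. Playing $y_t$ in place of $z_t$ therefore costs at most $4\sigma\tau pT$ in expectation. Restricting the comparator to $U$ costs at most $2\delta T$, and the rounds before $\tau$ cost at most $2\tau$. Combining these costs with (5)–(7),

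$$\mathbb E\,\mathrm{Reg}_T=O\Big(\frac\Lambda{\sigma p}\Big(\frac{\log T}\eta+\eta pT\Big)+\sigma\tau pT+\delta T+\tau\Big).$$

By (4), the first term is $O\big(\Lambda\log^2T\cdot\eta T/\sigma\big)$. Here $\eta/\sigma=O(\delta)$ and $\Lambda=O(\log^3T)$. Finally, $\sigma\tau p=\sigma/(1+\Gamma)\le\delta$ and $\tau=O(\rho^{-1}\log T)=O(\delta T\log T)$. The expected regret is thus $O(\delta T\log^5T)$. $\blacksquare$
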